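# Back-fitting on Every Design: The Exact Convergence Rate for Additive Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Back-fitting is the standard way to compute the posterior of an additive Gaussian process (GP). Zou and Ding (2024) posed the problem of its convergence rate and gave a lower bound for Latin hypercube designs. We solve the problem. With $n$ observations, $D$ features and noise precision $\lambda$, Back-fitting needs $\Theta(\lambda nD^2\log(1/\epsilon))$ sweeps to compute the components to accuracy $\epsilon$, once $\lambda n$ exceeds a constant. Both bounds hold on **every** design and for every fixed order of the features, for a class of kernels that includes the Matérn family. The Back-fitting Gibbs sampler obeys the same law. We also find the limiting constant for every design distribution. We then prove that shuffling the features before each sweep reduces the time scale from $\lambda nD^2$ to $\lambda n$ at the same cost per sweep. Thus the largest possible gap between cyclic and random coordinate descent occurs on every design. The proofs rest on two theorems, one for cyclic sweeps and one for shuffled sweeps, that hold for all positive definite systems.

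## 1 Introduction

An additive GP describes a response as a sum of $D$ one-dimensional random functions. The posterior of each function shows how one feature acts on the response. Back-fitting computes these posteriors by visiting the features in turn and smoothing the partial residual. For half-integer Matérn kernels a sweep takes nearly linear time, so the cost of the method is decided by the number of sweeps.

Zou and Ding (2024) identified this number as an open problem. Against a conjecture of Saatçi (2012) that $O(\log n)$ sweeps suffice, they argued that on a Latin hypercube design (LHD) the error decays no faster than $(1-O(1/n))^t$. The cause is a *global feature*, the constant function, which every component can represent. Their work leaves open whether $n$ is the true order, how the rate depends on $D$, and whether some other design or ordering behaves better.

We show that the true time scale is $\lambda nD^2$, and that no design or fixed ordering changes it. The factor $D^2$ has a simple origin. A misallocated global feature passes from each component to the next, so it travels around the cycle of features as a wave. One circuit takes about $\lambda nD$ sweeps, and the wave survives about $D$ circuits. The main difficulty is to prove that such a wave exists when the kernel matrices do not commute and nothing is known about the design. We must also show that the data excite it.

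This picture suggests a remedy, since a wave cannot travel if the order keeps changing. We prove that drawing a new permutation for each sweep removes the factor $D^2$ on every design.

### 1.1 Literature Review

Buja et al. (1989) and Ansley and Kohn (1994) proved convergence of Back-fitting, and Hastie and Tibshirani (2000) introduced its sampling version. Fast methods for additive GPs include those of Zou et al. (2023) and Wagner et al. (2025). The closest work is Zou and Ding (2024), from which we take the idea of a global feature. Their lower bound is derived from a Rayleigh quotient of the iteration matrix. For a non-symmetric matrix such a quotient need not bound the spectral radius from below, so we give an independent proof. Intercepts are also known to slow down algorithms for crossed random effects (Papaspiliopoulos et al., 2020; Ghosh et al., 2022) and probit regression (Ascolani and Zanella, 2025).

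Back-fitting is block coordinate descent. That a cyclic order loses at most a factor of order $D^2$ against independent random choices follows from standard subspace correction arguments (Xu and Zikatanov, 2002; Gaitonde and Mossel, 2024). Sun and Ye (2021) showed that the loss is attained by a matrix with equal off-diagonal entries. Roberts and Sahu (1997) and He et al. (2016) compared scan orders for particular Gibbs samplers. Those lower bounds concern selected examples. Ours holds on every design.

For independent random choices the rate is classical (Leventhal and Lewis, 2010). Random permutations have been harder to analyze. The results known to us treat special matrices (Lee and Wright, 2019; Gürbüzbalaban et al., 2020; Kim et al., 2025), control only the expected iterate (Sun et al., 2020), or can retain the factor $D^2$ (Oswald and Zhou, 2017). Our analysis uses a leave-one-out argument, an idea applied to without-replacement stochastic gradient descent by Sherman et al. (2021).

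Three further ideas are borrowed. Delyon and Delyon (1999) and Badea and Seifert (2016) studied products of projections through their numerical range. Reich and Zalas (2023) derived polynomial error bounds for such products. The phase-counting argument in Lemma B.1 comes from the theory of Volterra operators (Gohberg and Krein, 1970).

Section 2 fixes the setting. Section 3 determines the rate of Back-fitting, Section 4 analyzes the shuffled method, and Section 5 concludes. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 Additive GPs

The observations are

$$y_i=\sum_{d=1}^D\mathcal G_d(x_{i,d})+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,\lambda^{-1}),\qquad i=1,\dots,n, \tag{1}$$

where $D\ge2$, each $\mathcal G_d$ is a zero-mean GP with kernel $k_d$, and all processes and errors are independent. Write $Y=(y_i)$, $X_d=(x_{i,d})_i$ and $K_d=k_d(X_d,X_d)$. Let $\mathcal H_d$ be the reproducing kernel Hilbert space of $k_d$, and let $\|u\|_n^2=\|u\|^2/n$. Ties are allowed, so $K_d$ may be singular.

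We scale the response so that $\operatorname{tr}K_d\le n$ for all $d$, which holds if $k_d(x,x)\le1$. Throughout,

$$\kappa=\lambda n,\qquad t_*=\kappa D^2 .$$

### 2.2 Global Features

The lower bounds require the components to have something in common.

**Assumption 2.1.** For some $a\in(0,1]$ and some integer $1\le p<D$, there are functions $g_d\in\mathcal H_d$ and vectors $\theta_d\in\mathbb R^n$ such that

$$\|g_d\|_{\mathcal H_d}\le1,\qquad \|\theta_d\|_n^2\ge a,\qquad \dim\operatorname{span}\{\theta_d\}\le p,\qquad \sum_{d=1}^D\|g_d(X_d)-\theta_d\|_n^2\le\frac1\kappa .$$

For the usual kernels this places no condition on the design. If every $\mathcal H_d$ contains the constants, take

$$p=1,\qquad a=\min_d\|1\|_{\mathcal H_d}^{-2},\qquad g_d\equiv\sqrt a,\qquad \theta_d=g_d(X_d).$$

This covers all kernels considered by Zou and Ding, on all designs in $[0,1]^D$, because the corresponding spaces on $[0,1]$ are Sobolev spaces.

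Larger $p$ covers kernels that have been centered to remove the constants. Suppose the design lies in an affine subspace of dimension $p$, as in projected additive GPs (Delbridge et al., 2020), and the features have empirical variances bounded below. Then $g_d$ can be taken to be a multiple of the centered linear function.

### 2.3 Bayesian Back-fitting

Let $u_d^*=\mathbb E[\mathcal G_d(X_d)\mid Y]$. Back-fitting starts from $u_1=\dots=u_D=0$. One sweep performs

$$u_d\leftarrow K_d(K_d+\lambda^{-1}I)^{-1}\Big(Y-\sum_{d'\ne d}u_{d'}\Big)\qquad\text{for }d=1,\dots,D. \tag{2}$$

The error after $t$ sweeps is

$$\mathcal E_t=\sum_{d=1}^D\|u_d^{(t)}-u_d^*\|_n^2 .$$

The *sampler* instead draws $u_d$ from its conditional posterior, whose mean is (2). We write $\mathrm{TV}_t$ for the total variation distance between its law after $t$ sweeps and the joint posterior of the components.

Choose $B_d$ of full column rank with $B_dB_d^{\mathsf T}=\lambda K_d$, and set $u_d=\lambda^{-1/2}B_dw_d$. With $B=[B_1,\dots,B_D]$, the posterior of $w$ is $\mathcal N(w^*,A^{-1})$, where

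$$A=I+B^{\mathsf T}B,\qquad \|B_d\|^2\le\|B_d\|_F^2\le\kappa . \tag{3}$$

Under (1), $w^*$ has mean zero and covariance $I-A^{-1}$.

Split $A=\Delta+L+L^{\mathsf T}$, with $\Delta$ block diagonal and $L$ strictly block lower triangular, and put $N=\Delta+L$. Then (2) is block Gauss–Seidel. Its error $e^{(t)}=w^{(t)}-w^*$ satisfies

$$e^{(t)}=T^te^{(0)},\qquad T=I-N^{-1}A=-N^{-1}L^{\mathsf T}.$$

Let $\rho$ be the spectral radius of $T$. We use the energy norm $\|v\|_A^2=v^{\mathsf H}Av$, also for complex $v$. By (3),

$$\mathcal E_t=\kappa^{-1}\sum_d\|B_de_d^{(t)}\|^2\le\|e^{(t)}\|_A^2 . \tag{4}$$

## 3 Back-fitting Convergence Rate

### 3.1 Proof Overview

Slow modes of $T$ are large eigenvalues of $R=(I-T)^{-1}=A^{-1}N$. The classical splitting of $N$ into symmetric and skew parts gives

$$R=\tfrac12(I+M+S),\qquad M=A^{-1}\Delta,\qquad S=A^{-1}(L-L^{\mathsf T}). \tag{5}$$

In the energy inner product, $M$ is positive self-adjoint and $S$ is skew-adjoint. Define

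$$\tau=\|M\|_A=\max_{v\ne0}\frac{v^{\mathsf H}\Delta v}{v^{\mathsf H}Av},\qquad \omega=\|S\|_A=\max_{v\ne0}\frac{2\,|\operatorname{Im}v^{\mathsf H}Lv|}{v^{\mathsf H}Av}.$$

For additive GPs, (3) gives $\tau\le1+\kappa$. Every eigenvalue $\zeta$ of $R$ therefore has real part $O(\kappa)$. The corresponding eigenvalue $\mu=1-1/\zeta$ of $T$ satisfies

$$1-|\mu|^2=\frac{2\operatorname{Re}\zeta-1}{|\zeta|^2}.$$

Hence an eigenvalue with $|\zeta|\gtrsim\kappa D$ forces a gap of order at most $1/(\kappa D^2)$.

We first build a wave of global features, which shows $\omega\gtrsim\kappa D$ for large $D$. We then pass from this quadratic form estimate to a true eigenvalue. Finally, we show that data from (1) excite the eigenvector with an amplitude bounded below. Together with matching upper bounds, this gives the main result.

**Theorem 1.** *Suppose Assumption 2.1 holds. There are constants $c,C>0$, depending only on $a$ and $p$, such that the following hold whenever $\lambda n\ge C$. Here $t_*=\lambda nD^2$, and expectations are over $Y$ drawn from (1).*

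1. *The spectral gap satisfies*
$$\frac1{2t_*}\le1-\rho\le\frac C{t_*}.$$
2. *Back-fitting started at zero satisfies*
$$\mathbb E\,\mathcal E_t\ge c\,e^{-Ct/t_*}\quad(t\ge0),\qquad \mathbb E\,\mathcal E_t\le7e^{-t/t_*}\quad(t\ge2t_*).$$
3. *The sampler started at zero satisfies*
$$\mathrm{TV}_t\ge\tfrac18e^{-Ct/t_*}\quad(t\ge0,\text{ every }Y),\qquad \mathbb E\,\mathrm{TV}_t^2\le14e^{-t/t_*}\quad(t\ge2t_*).$$

For all $\epsilon$ below a constant, both algorithms therefore need $\Theta(\lambda nD^2\log(1/\epsilon))$ sweeps to reach accuracy $\epsilon$. Assumption 2.1 is unchanged by relabeling the features, so the result holds for every fixed order.

**Remark (prediction).** Zou and Ding observed that Back-fitting predicts well while its components are still wrong. Appendix A shows that on every design,

$$\mathbb E\Big\|\sum_d\big(u_d^{(t+1)}-u_d^*\big)\Big\|_n^2\le\frac{D^3}t . \tag{6}$$

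The fitted values thus reach any fixed accuracy in a number of sweeps independent of $n$ and $\lambda$. By Theorem 1, the components do not.

### 3.2 Cyclic Sweeps for General Systems

The quantities $T$, $\tau$ and $\omega$ are defined for any positive definite matrix with $D$ blocks. Cauchy–Schwarz gives $\omega\le(D-1)\tau$. Let $t_{1/2}$ be the first $t$ with $\|T^t\|_A\le1/2$.

**Theorem 2.** *For every positive definite block system,*

$$\frac14\max\Big\{\tau,\frac{\omega^2}\tau\Big\}\le t_{1/2}\le\big\lceil(D+1)(1+\tau+\omega)\big\rceil .$$

Section 4 shows that $\tau$ is the time scale of shuffled sweeps. Theorem 2 therefore characterizes the systems that attain the worst case of Sun and Ye (2021). As $D\to\infty$, we have $t_{1/2}\asymp D^2\tau$ if and only if $\omega\asymp D\tau$.

### 3.3 Waves of Global Features

Additive GPs belong to this extremal class.

**Proposition 3.** *Suppose Assumption 2.1 holds and $\kappa\ge4/a$. Then $a\kappa/8\le\tau\le2\kappa$. If also $D\ge4p$ and $\kappa D\ge(32p/a)^2$, then*

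$$\omega\ge\frac{a\kappa D}{16p},\qquad\text{and hence}\qquad t_{1/2}\ge\frac{a^2\kappa D^2}{2048\,p^2}.$$

A bound on $t_{1/2}$ does not exclude faster convergence at later times. The next result does.

**Proposition 4.** *Under Assumption 2.1 there are $c_0,\kappa_0>0$, depending only on $a$ and $p$, such that for $\kappa\ge\kappa_0$ the matrix $R-I$ has an eigenvalue $\nu$ with $|\nu|\ge c_0\kappa D$.*

**Remark (centered kernels on manifolds).** Let $x_{i,d}=\varphi_d(z_i)$ with $z_i\in[-1,1]^q$. Suppose the $\varphi_d$ are holomorphic and uniformly bounded on a fixed complex neighborhood of the cube, and the features have empirical variances bounded below. Polynomials in $z$ of degree $O(\log(\kappa D))$ approximate the centered features uniformly within $(\kappa D)^{-1/2}$. So centered Matérn kernels satisfy Assumption 2.1 with $p=O(\log^q(\kappa D))$. For large $\kappa$ and $D\ge4p$, Proposition 3 gives $t_{1/2}\gtrsim\kappa D^2/\log^{2q}(\kappa D)$. On such data, centering saves at most logarithmic factors.

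**Remark (relaxation).** Multiplying each update step by $2/(1+\vartheta)$, with $\vartheta>0$, replaces $M$ by $\vartheta M$ in (5). The sweep remains a contraction, so the lower bound of Theorem 2 holds with $\vartheta\tau$ in place of $\tau$. It gives $t_{1/2}\ge\omega/4$ for every $\vartheta$. Under the conditions of Proposition 3, no damping or over-relaxation does better than order $\kappa D$.

### 3.4 The Limiting Constant

Fix $D$, $\lambda$ and continuous kernels on $[0,1]$ with $k_d(x,x)\le1$ whose spaces contain the constants. Let $P$ be any distribution on $[0,1]^D$. In $\mathcal H=\bigoplus_d\mathcal H_d$, define the concurvity space

$$\mathcal Z=\Big\{f\in\mathcal H:\ \sum_df_d(x_d)=0\text{ on }\operatorname{supp}P\Big\}.$$

Call $z\in\mathbb C$ a *frequency* if some nonzero complex $f\in\mathcal Z$ satisfies

$$\langle f,g\rangle_{\mathcal H}=z\int\sum_{d'\le d}f_{d'}(x_{d'})\,g_d(x_d)\,dP(x)\qquad\text{for all real }g\in\mathcal Z. \tag{7}$$

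**Theorem 5.** *Suppose the designs lie in $\operatorname{supp}P$ and their empirical distributions converge weakly to $P$. Then $\lambda n(1-\rho)$ converges to the smallest real part of a frequency. If $P$ has full support and the kernels are equal, then*

$$\lambda n(1-\rho)\longrightarrow\|1\|_{\mathcal H_1}^2\Big(1-\cos\frac{2\pi}D\Big).$$

For a random LHD and the kernel $e^{-b|x-x'|}$, the limit holds in probability and equals $(1+b/2)(1-\cos(2\pi/D))$.

### 3.5 A Scalar Example

Take $k_d\equiv1$, so that each component is a constant $c_d$. Up to scaling, $A$ is the matrix of Sun and Ye. After the very first update, (2) becomes

$$c_d\leftarrow\frac{\kappa c_d+c_{\mathrm{prev}}}{\kappa+1},$$

where $c_{\mathrm{prev}}$ is the component updated just before. In cyclic order, a disturbance moves one position every $\kappa$ sweeps and flattens only by diffusion on a ring. This takes about $\kappa D^2$ sweeps. In shuffled order, each component is averaged with a random partner, and the time scale is $\kappa$.

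## 4 Shuffled Back-fitting

### 4.1 The Algorithm

The modification changes only the order of the updates.

> **Algorithm 1 (Shuffled Back-fitting).** Set $u_1=\dots=u_D=0$. For each sweep, draw a new uniform permutation $\pi$ of $\{1,\dots,D\}$ and apply the update in (2) for $d=\pi_1,\dots,\pi_D$.

The sampler is shuffled in the same way.

### 4.2 Convergence Analysis

Updating block $d$ multiplies the error by $I-P_d$, where $P_d$ is the projection onto that block that is orthogonal in the energy inner product. These projections satisfy $\sum_dP_d=\Delta^{-1}A\succeq\tau^{-1}I$. This is the only property that the upper bound uses.

**Theorem 6.** *Let $P_1,\dots,P_D$ be orthogonal projections on a Hilbert space with $\sum_dP_d\succeq\tau^{-1}I$. For a uniform permutation $\pi$, let $T_\pi=(I-P_{\pi_D})\cdots(I-P_{\pi_1})$. Then for every $v$,*

$$\mathbb E\|T_\pi v\|^2\le\Big(1-\frac1{3\tau+1}\Big)\|v\|^2 .$$

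*Conversely, for a positive definite block system with $\tau=\|M\|_A$, some initial error $e^{(0)}\ne0$ satisfies*

$$\mathbb E\|e^{(t)}\|_A^2\ge\Big(\frac{\tau-1}{\tau+1}\Big)^{2t}\|e^{(0)}\|_A^2$$

*after $t$ shuffled sweeps, for every $t\ge1$.*

Shuffled sweeps therefore have time scale $\Theta(\tau)$ on every positive definite system. By Theorem 2, no fixed order has a halving time of smaller order.

**Corollary 7.** *On every design, and for all $t\ge1$, the shuffled algorithms satisfy*

$$\max\big\{\mathbb E\,\mathcal E_t,\ \tfrac12\mathbb E\,\mathrm{TV}_t^2\big\}\le\lambda nD^2\exp\Big(-\frac t{3\lambda n+4}\Big).$$

*Under the conditions of Theorem 1, their worst-case rate per sweep is $1-\Theta(1/(\lambda n))$, against $1-\Theta(1/(\lambda nD^2))$ for every fixed order.*

**Remark (other likelihoods).** Theorem 6 applies to $P_d=I-\mathbb E[\,\cdot\mid w_{-d}]$ on the centered square-integrable functions of any target distribution. Every spectral gap bound for a random-scan Gibbs sampler thus transfers to the shuffled scan.

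**Remark (Kernel Multigrid).** Zou and Ding reduce the dependence on $n$ by a Galerkin correction on inducing points. Let $\widehat K_d$ be the resulting Nyström approximation, and let $\kappa_m=\lambda\max_d\|K_d-\widehat K_d\|$. By Lemma A.2, each iteration of their method after the first multiplies the squared energy error by at most $1-1/(1+\kappa_mD^2)$. This holds on every design and needs no restricted isometry constants.

## 5 Conclusions and Discussion

Back-fitting for additive GPs has time scale $\lambda nD^2$, both as a solver and as a sampler. The design affects only the constant. The factor $\lambda n$ comes from functions that the components share. The factor $D^2$ comes from the fixed order, and shuffling removes it.

Three questions remain. First, the constants in the lower bounds of Theorem 1 come from a compactness argument. Proposition 3 and Theorem 5 are explicit, and an explicit form of Proposition 4 would be useful. Second, our lower bounds use the Gaussian likelihood, and we do not know whether the factor $D^2$ is equally universal in classification. Third, Assumption 2.1 can fail for centered kernels with weakly dependent features. Theorems 2 and 6 still apply there, but $\tau$ and $\omega$ then depend on the design.

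## References

- Ansley, C. F. and Kohn, R. (1994). Convergence of the backfitting algorithm for additive models. *J. Austral. Math. Soc. A* 57.
- Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.
- Badea, C. and Seifert, D. (2016). Ritt operators and convergence in the method of alternating projections. *J. Approx. Theory* 205.
- Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. *Ann. Statist.* 17.
- Crouzeix, M. and Palencia, C. (2017). The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.* 38.
- Delbridge, I., Bindel, D. and Wilson, A. G. (2020). Randomly projected additive Gaussian processes for regression. *ICML*.
- Delyon, B. and Delyon, F. (1999). Generalization of von Neumann's spectral sets and integral representation of operators. *Bull. Soc. Math. France* 127.
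- Gaitonde, J. and Mossel, E. (2024). Comparison theorems for the mixing times of systematic and random scan dynamics. Preprint.
- Ghosh, S., Hastie, T. and Owen, A. B. (2022). Backfitting for large scale crossed random effects regressions. *Ann. Statist.* 50.
- Gohberg, I. and Krein, M. G. (1969). *Introduction to the Theory of Linear Nonselfadjoint Operators*. AMS.
- Gohberg, I. and Krein, M. G. (1970). *Theory and Applications of Volterra Operators in Hilbert Space*. AMS.
- Gürbüzbalaban, M., Ozdaglar, A., Vanli, N. D. and Wright, S. J. (2020). Randomness and permutations in coordinate descent methods. *Math. Program.* 181.
- Hastie, T. and Tibshirani, R. (2000). Bayesian backfitting. *Statist. Sci.* 15.
- He, B., De Sa, C., Mitliagkas, I. and Ré, C. (2016). Scan order in Gibbs sampling: models in which it matters and bounds on how much. *NeurIPS*.
- Kato, T. (1976). *Perturbation Theory for Linear Operators*. Springer.
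- Kim, D., Lee, J. and Yun, C. (2025). Provable benefit of random permutations over uniform sampling in stochastic coordinate descent. *ICML*.
- Lee, C.-P. and Wright, S. J. (2019). Random permutations fix a worst case for cyclic coordinate descent. *IMA J. Numer. Anal.* 39.
- Leventhal, D. and Lewis, A. S. (2010). Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.* 35.
- Oswald, P. and Zhou, W. (2017). Random reordering in SOR-type methods. *Numer. Math.* 135.
- Papaspiliopoulos, O., Roberts, G. O. and Zanella, G. (2020). Scalable inference for crossed random effects models. *Biometrika* 107.
- Reich, S. and Zalas, R. (2023). Polynomial estimates for the method of cyclic projections in Hilbert spaces. *Numer. Algorithms* 94.
- Roberts, G. O. and Sahu, S. K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *J. R. Stat. Soc. B* 59.
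- Saatçi, Y. (2012). *Scalable Inference for Structured Gaussian Process Models*. PhD thesis, Cambridge.
- Sherman, U., Koren, T. and Mansour, Y. (2021). Optimal rates for random order online optimization. *NeurIPS*.
- Sun, R., Luo, Z.-Q. and Ye, Y. (2020). On the efficiency of random permutation for ADMM and coordinate descent. *Math. Oper. Res.* 45.
- Sun, R. and Ye, Y. (2021). Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.* 185.
- Wagner, T., Xu, T., Nestler, F., Xi, Y. and Stoll, M. (2025). Preconditioned additive Gaussian processes with Fourier acceleration. arXiv:2504.00480.
- Xu, J. and Zikatanov, L. (2002). The method of alternating projections and the method of subspace corrections in Hilbert space. *J. Amer. Math. Soc.* 15.
- Zou, L., Chen, H. and Ding, L. (2023). Representing additive Gaussian processes by sparse matrices. arXiv:2305.00324.
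- Zou, L. and Ding, L. (2024). Kernel Multigrid: accelerate Back-fitting via sparse Gaussian process regression. arXiv:2403.13300.

## Appendix A. Proof of the Upper Bounds

We use three published facts about operators on a complex Hilbert space.

- **(F1)** For a bounded operator $T$ and a polynomial $q$, $\|q(T)\|\le(1+\sqrt2)\sup_{\|v\|=1}|q(\langle Tv,v\rangle)|$ (Crouzeix and Palencia, 2017).
- **(F2)** The trace of a trace-class operator is the sum of its eigenvalues (Lidskii's theorem; Gohberg and Krein, 1969, Chapter III).
- **(F3)** Let bounded operators $X_j$ converge in norm to a compact operator $X$. Every nonzero eigenvalue of $X$ is a limit of spectral points of $X_j$. Every limit of such points along a subsequence lies in the spectrum of $X$ (Kato, 1976, Chapter IV, §3).

### A.1 Useful Lemmas

**Lemma A.1.** *For any positive definite block system, the following hold.*

1. *If $h=(I-T)v$, then $\|v\|_A^2-\|Tv\|_A^2=h^{\mathsf H}\Delta h$.*
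2. *If $\|v\|_A=1$ and $z=v^{\mathsf H}ATv$, then $|1-z|\le(D+1)(1-|z|)$.*
3. *For $t\ge1$, $\|(I-T)T^t\|_A\le(D+1)/t$.*

*The same statements hold for the energy adjoint $T^\dagger=I-N^{-\mathsf T}A$, which is the sweep in reverse order.*

*Proof.* We have $Av=Nh$. Hence

$$\|v\|_A^2-\|v-h\|_A^2=h^{\mathsf H}(N+N^{\mathsf T}-A)h=h^{\mathsf H}\Delta h .$$

For part 2, note that $1-z=h^{\mathsf H}N^{\mathsf T}h$. Put $\eta_d^2=h_d^{\mathsf H}\Delta_dh_d$. Cauchy–Schwarz in the energy inner product gives

$$|1-z|\le\sum_{d'\le d}\eta_{d'}\eta_d\le\frac{D+1}2\sum_d\eta_d^2=\frac{D+1}2\big(1-\|Tv\|_A^2\big)\le(D+1)(1-|z|).$$

Part 3 follows from (F1), since $(1-r)r^t\le1/(et)$ on $[0,1]$ and $1+\sqrt2<e$. ∎

**Lemma A.2.** *Let $A$ be as in (3). Let $\Pi=\operatorname{diag}(\Pi_d)$ be a Euclidean orthogonal projection with $\|B_d(I-\Pi_d)\|^2\le\kappa'$ for all $d$. If $\Pi Av=0$, then*

$$\|Tv\|_A^2\le\Big(1-\frac1{1+\kappa'D(D+1)/2}\Big)\|v\|_A^2 .$$

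*Proof.* It suffices to treat real $v$. Put $h=(I-T)v$, $f=(I-\Pi)v$ and $s_d=\sum_{d'\ge d}B_{d'}f_{d'}$. Then $\|s_d\|^2\le(D-d+1)\kappa'\|f\|^2$, so

$$\|v\|_A^2=f^{\mathsf T}Nh=\sum_d\big(h_d^{\mathsf T}f_d+(B_dh_d)^{\mathsf T}s_d\big)\le(h^{\mathsf T}\Delta h)^{1/2}\Big(1+\frac{\kappa'D(D+1)}2\Big)^{1/2}\|f\| .$$

Now use $\|f\|\le\|v\|\le\|v\|_A$ and Lemma A.1(1). ∎

For Kernel Multigrid, $\Pi_d$ projects onto the span of the inducing kernel functions, and $B_d(I-\Pi_d)B_d^{\mathsf T}=\lambda(K_d-\widehat K_d)$. The Galerkin correction enforces $\Pi Av=0$ and does not increase the energy. This proves the last remark of Section 4.

**Lemma A.3.** *Let $V_t=\|A^{1/2}T^t\|_F^2$. For $t\ge0$,*

$$V_{t+1}\le\frac{\kappa D(D-1)}2\,\min\Big\{1,\ \frac{2(D+1)}t,\ \frac{\tau(D+1)^2}{t^2}\Big\}.$$

*Proof.* Factor

$$A^{1/2}T^{t+1}=-\big(A^{1/2}T^tN^{-1}\Delta^{1/2}\big)\big(\Delta^{-1/2}L^{\mathsf T}\big).$$

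Since $\|\Delta_d^{-1/2}B_d^{\mathsf T}\|\le1$, the second factor has squared Frobenius norm at most $\sum_{d<d'}\|B_{d'}\|_F^2\le\kappa D(D-1)/2$.

Because $T^{\mathsf T}A=AT^\dagger$, the transpose of the first factor is $\Delta^{1/2}(I-T^\dagger)(T^\dagger)^tA^{-1/2}$. Its squared operator norm is the supremum of $h^{\mathsf T}\Delta h$, where $h=(I-T^\dagger)x$, $x=(T^\dagger)^ty$ and $\|y\|_A=1$. By Lemma A.1(1),

$$h^{\mathsf T}\Delta h=\|x\|_A^2-\|x-h\|_A^2\le\min\{1,\,2\|h\|_A\}.$$

Also $h^{\mathsf T}\Delta h\le\tau\|h\|_A^2$. Finally, $\|h\|_A\le(D+1)/t$ by Lemma A.1(3). ∎

**Lemma A.4.** *We have $\mathbb E\|e^{(t)}\|_A^2\le V_t$ and $\mathbb E\,\mathrm{TV}_t^2\le2V_t$. For every $Y$, $\mathrm{TV}_t\ge\rho^{2t}/8$.*

*Proof.* Put $m=A^{1/2}e^{(t)}$ and $G=A^{1/2}T^tA^{-1/2}$. Since $e^{(0)}=-w^*$ has covariance $I-A^{-1}$,

$$\mathbb E\|m\|^2+\|G\|_F^2=V_t .$$

This gives the first claim.

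The sampler adds independent centered Gaussian noise to each update and preserves the posterior. In the coordinates $A^{1/2}(w-w^*)$, its law is therefore $\mathcal N(m,I-GG^{\mathsf T})$, and the posterior is $\mathcal N(0,I)$.

If $\|G\|_F^2\le1/2$, the eigenvalues $s_j$ of $GG^{\mathsf T}$ satisfy $-s_j-\log(1-s_j)\le s_j$. The Kullback–Leibler divergence is then at most $(\|m\|^2+\|G\|_F^2)/2$. Pinsker's inequality gives $\mathrm{TV}_t^2\le2(\|m\|^2+\|G\|_F^2)$, and this bound is trivial if $\|G\|_F^2>1/2$. The second claim follows.

For the last claim, project onto the top left singular vector of $G$. The two laws become $\mathcal N(m',1-s)$ and $\mathcal N(0,1)$, where $s=\|G\|^2\ge\rho^{2t}$. Compare their masses on $[m'-1,m'+1]$. With $\Phi$ the standard normal distribution function, the difference is at least

$$2\big(\Phi(1+s/2)-\Phi(1)\big)\ge s\,\Phi'(3/2)\ge s/8 .\qquad∎$$

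### A.2 Upper Bounds in Theorem 1

Let $\kappa\ge1$, so that $t_*\ge4$ and $\tau\le2\kappa$. Lemma A.2 with $\Pi=0$ gives

$$\rho^2\le\|T\|_A^2\le1-\frac1{1+3t_*/4}\le1-\frac1{t_*}.$$

Hence $1-\rho\ge1/(2t_*)$.

Lemma A.3 gives $V_{t+1}\le\frac32(t_*/t)^2$. Thus $V_{t_1}\le3/2$ at $t_1=\lceil t_*\rceil+1\le3t_*/2$. For $t\ge t_1$,

$$V_t\le\tfrac32e^{-(t-t_1)/t_*}\le7e^{-t/t_*}.$$

Lemma A.4 and (4) now give the upper bounds in parts 2 and 3.

The left side of (6) equals $\kappa^{-1}\mathbb E\|Be^{(t+1)}\|^2\le V_{t+1}/\kappa$. The middle bound of Lemma A.3 proves (6), for every $\kappa>0$. ∎

## Appendix B. Proof of the Lower Bounds

### B.1 Proof of Theorem 2

All norms and inner products in this proof are those of the energy. Since $T^t=R(I-T)T^t$ and $\|R\|\le(1+\tau+\omega)/2$, Lemma A.1(3) gives the upper bound.

For the lower bound, suppose $x\ne0$, $|z|=1$ and $\|Tx-zx\|\le\delta\|x\|$. Since $T$ is a contraction, telescoping gives $\|T^tx-z^tx\|\le t\delta\|x\|$. Therefore $t_{1/2}\ge1/(2\delta)$. We apply this twice with $x=Rv$ and $\|v\|=1$, so that $Tx=x-v$.

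First take $Mv=\tau v$. Then $\|x\|\ge\operatorname{Re}\langle Rv,v\rangle=(1+\tau)/2$. So we may take $z=1$ and $\delta=2/(1+\tau)$.

Next take $Sv=i\omega v$. Put $\zeta=(1+i\omega)/2$ and $z=1-1/\zeta$, which has modulus one. By (5), $x=\zeta v+\frac12Mv$. Hence

$$Tx-zx=\frac{Mv}{2\zeta},\qquad \|x\|\ge\big|\zeta+\tfrac12\langle Mv,v\rangle\big|\ge|\zeta| .$$

So we may take $\delta=\tau/(2|\zeta|^2)=2\tau/(1+\omega^2)$. ∎

### B.2 Proof of Proposition 3

**Lemma B.1.** *Let $b_1,\dots,b_D$ be real unit vectors spanning a space of dimension at most $p<D$. There are $\xi\in(0,2\pi p/D]$ and a unit vector $c\in\mathbb C^D$ such that*

$$\sum_dc_db_d=0,\qquad \sum_{d'<d}\bar c_dc_{d'}\,b_d^{\mathsf T}b_{d'}=\frac1{e^{i\xi}-1}=-\frac12-\frac i2\cot\frac\xi2 .$$

*Proof.* Decreasing $p$ if necessary, assume the vectors span $\mathbb R^p$. The matrices $U_d=I+(e^{i\xi}-1)b_db_d^{\mathsf T}$ are unitary. Their product $U(\xi)=U_D\cdots U_1$ has determinant $e^{iD\xi}$, and

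$$U(\xi)=I+i\xi\sum_db_db_d^{\mathsf T}+O(\xi^2).$$

The sum is positive definite. So for small $\xi>0$, all eigenvalues of $U(\xi)$ have small positive arguments.

Suppose $1$ is not an eigenvalue for any $\xi\in(0,2\pi p/D]$. Take the $p$ arguments in $(0,2\pi)$. Their sum is continuous in $\xi$, tends to zero as $\xi\to0$, and equals $D\xi$ modulo $2\pi$. It therefore equals $D\xi$. At $\xi=2\pi p/D$ this is impossible, because the sum is less than $2\pi p$.

Thus $U(\xi)s_0=s_0$ for some $\xi$ in this interval and some $s_0\ne0$. Put $s_d=U_ds_{d-1}$ and $c_d=(e^{i\xi}-1)b_d^{\mathsf T}s_{d-1}$. Then $s_d-s_{d-1}=c_db_d$, so $\sum_dc_db_d=0$. Also $c\ne0$, since otherwise $s_0$ would be orthogonal to every $b_d$. Using $\sum_d\bar c_db_d=0$, we get

$$\sum_{d'<d}\bar c_dc_{d'}\,b_d^{\mathsf T}b_{d'}=\sum_d\bar c_d\,b_d^{\mathsf T}(s_{d-1}-s_0)=\frac{\|c\|^2}{e^{i\xi}-1}.$$

Normalizing $c$ completes the proof. ∎

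*Proof of Proposition 3.* We already know that $\tau\le1+\kappa\le2\kappa$. Scale down each pair $(g_d,\theta_d)$ so that $\|\theta_d\|_n^2=a$. Apply Lemma B.1 to the directions of the $\theta_d$.

Since $\|g_d\|_{\mathcal H_d}\le1$, there is $\gamma_d$ with $\|\gamma_d\|\le1$ and $B_d\gamma_d=\sqrt\lambda\,g_d(X_d)$. In particular, $\|g_d(X_d)\|_n\le1$. Define the wave $v=(c_d\gamma_d)_d$. By Assumption 2.1,

$$v^{\mathsf H}Av\le1+\kappa\Big\|\sum_dc_d\big(g_d(X_d)-\theta_d\big)\Big\|_n^2\le2,\qquad v^{\mathsf H}\Delta v\ge\kappa\big(\sqrt a-\kappa^{-1/2}\big)^2\ge\frac{a\kappa}4 .$$

Hence $\tau\ge a\kappa/8$.

The Gram matrices of $(g_d(X_d))_d$ and $(\theta_d)_d$ in the empirical inner product differ by at most $2\sqrt{D/\kappa}$ in Frobenius norm. The same holds for their strictly lower triangular parts. Therefore

$$\Big|v^{\mathsf H}Lv-\frac{a\kappa}{e^{i\xi}-1}\Big|\le2\sqrt{\kappa D}.$$

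If $D\ge4p$, then $\cot(\xi/2)\ge\cot(\pi p/D)\ge D/(4p)$. If also $\kappa D\ge(32p/a)^2$, then

$$2\,|\operatorname{Im}v^{\mathsf H}Lv|\ge\frac{a\kappa D}{4p}-4\sqrt{\kappa D}\ge\frac{a\kappa D}{8p}.$$

Dividing by $v^{\mathsf H}Av\le2$ bounds $\omega$. Theorem 2 then bounds $t_{1/2}$. ∎

### B.3 Proof of Proposition 4

Let

$$W=-\frac{A^{-1/2}L^{\mathsf T}A^{-1/2}}{\kappa D}=\frac{A^{1/2}(R-I)A^{-1/2}}{\kappa D}.$$

Each block $B_d^{\mathsf T}B_{d'}$ has trace norm at most $\kappa$, and $A\succeq I$. So $W$ has Frobenius norm at most $1$ and trace norm at most $D$. By (5), its symmetric and skew parts satisfy

$$\lambda_{\min}(W_{\rm sym})\ge-\frac1{2\kappa D},\qquad \lambda_{\max}(W_{\rm sym})=\frac{\tau-1}{2\kappa D},\qquad \|W_{\rm skew}\|=\frac\omega{2\kappa D}. \tag{8}$$

Suppose the proposition fails. Then there are instances with the same $a$ and $p$, with $\kappa_j\to\infty$, such that the spectral radius of $W_j$ tends to zero.

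Orthonormalize the left and right singular vectors of $W_j$ alternately, in decreasing order of singular value, discarding dependent vectors. In this basis, extend $W_j$ by zero to an operator on $\ell^2$. Let $Q_k$ project onto the first $2k$ coordinates. Its range contains the first $k$ left and right singular vectors, so

$$\|W_j-Q_kW_jQ_k\|\le2\sigma_{k+1}(W_j)\le2k^{-1/2}.$$

The sequence is therefore totally bounded in operator norm. Pass to a subsequence that converges to a compact operator $W_\infty$, and along which $D_j$ either tends to infinity or is constant. By (F3), $W_\infty$ has no nonzero eigenvalue. We contradict this in both cases.

*Case 1: $D_j\to\infty$.* By (8) and Proposition 3, the symmetric parts tend to zero, while the skew parts eventually have norm at least $a/(32p)$. So $W_\infty$ is compact, skew-adjoint and nonzero. It has a nonzero eigenvalue.

*Case 2: $D_j=D$.* The trace norms are bounded, so $W_\infty$ is trace class. By (8) and Proposition 3, its symmetric part is positive semidefinite and has norm at least $a/(16D)$. Hence $\operatorname{Re}\operatorname{tr}W_\infty>0$. By (F2), it has a nonzero eigenvalue. ∎

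### B.4 Lower Bounds in Theorem 1

Let $\kappa\ge\max\{\kappa_0,1\}$, and take $\nu$ from Proposition 4. Then $\mu=\nu/(1+\nu)$ is an eigenvalue of $T$. By (5), $2\operatorname{Re}\nu+1\le\tau\le2\kappa$. Therefore

$$|\mu|^{-2}=1+\frac{2\operatorname{Re}\nu+1}{|\nu|^2}\le1+\frac2{c_0^2t_*},\qquad\text{so}\qquad \rho^{2t}\ge|\mu|^{2t}\ge\exp\Big(-\frac{2t}{c_0^2t_*}\Big). \tag{9}$$

This completes part 1. With Lemma A.4 it also completes part 3.

For part 2, note that $\nu A+L^{\mathsf T}$ is singular, and so is its transpose. Choose a complex vector $\psi$ with

$$A\psi=-\nu^{-1}L\psi,\qquad\|\psi\|=1 . \tag{10}$$

Define $\ell(v)=\psi^{\mathsf T}Av$. Then $\ell(Rv)=(1+\nu)\ell(v)$, and hence $\ell(e^{(t)})=\mu^t\ell(e^{(0)})$.

*The data excite this mode.* Since $A=I+B^{\mathsf T}B$, equation (10) reads

$$(I+\nu^{-1}L)\psi=-B^{\mathsf T}B\psi .$$

Every block of $\nu^{-1}L$ has norm at most $\beta=1/(c_0D)$. Expand $(I+\nu^{-1}L)^{-1}$ in its finite Neumann series. Its diagonal blocks are identities, and for $d'<d$ its $(d,d')$ block has norm at most $\beta(1+\beta)^{d-d'-1}$. The row and column sums of these bounds are at most $(1+\beta)^{D-1}\le e^{1/c_0}$. The inverse thus has norm at most $e^{1/c_0}$, which gives $\|B^{\mathsf T}B\psi\|\ge e^{-1/c_0}$. As $e^{(0)}$ has covariance $I-A^{-1}$,

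$$\mathbb E|\ell(e^{(0)})|^2=\psi^{\mathsf H}(A^2-A)\psi=\|B\psi\|^2+\|B^{\mathsf T}B\psi\|^2\ge e^{-2/c_0}. \tag{11}$$

*The mode is visible in the components.* Put $s_d=\sum_{d'<d}B_{d'}\psi_{d'}$, so that $\sum_d\|s_d\|^2\le\kappa D^2$. By (10) and (4),

$$|\ell(e^{(t)})|=\frac1{|\nu|}\Big|\sum_ds_d^{\mathsf T}B_de_d^{(t)}\Big|\le\frac{\sqrt\kappa\,D\cdot\sqrt{\kappa\mathcal E_t}}{c_0\kappa D}=\frac{\sqrt{\mathcal E_t}}{c_0}. \tag{12}$$

Combining (9), (11) and (12) gives

$$\mathbb E\,\mathcal E_t\ge c_0^2\,e^{-2/c_0}\exp\Big(-\frac{2t}{c_0^2t_*}\Big).\qquad∎$$

## Appendix C. Proof of Theorem 5

We work on $\mathcal H$, with $B_d$ equal to $\sqrt\lambda$ times evaluation at $X_d$. This adds only zero eigenvalues to $T$.

Let $\Gamma$ be the operator with blocks

$$\Gamma_{dd'}=\int k_d(\cdot,x_d)\otimes k_{d'}(\cdot,x_{d'})\,dP(x).$$

Let $\Gamma_n$ be the same operator for the empirical distribution $P_n$. The squared Hilbert–Schmidt norm of each block of $\Gamma_n-\Gamma$ is the integral of a continuous function against $(P_n-P)^{\otimes2}$, so it tends to zero. Writing $\triangle$ for the block lower triangular part including the diagonal, we have

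$$A=I+\kappa\Gamma_n,\qquad N=I+\kappa\Gamma_n^\triangle .$$

The null space of $\Gamma$ is $\mathcal Z$. On it $A^{-1}$ is the identity, because the design lies in $\operatorname{supp}P$. Also

$$\|A^{-1}\Gamma\|\le\kappa^{-1}+\|\Gamma-\Gamma_n\|\to0 .$$

The range of $\Gamma$ is dense in $\mathcal Z^\perp$, and $\|A^{-1}\|\le1$. So $A^{-1}$ converges strongly to the orthogonal projection $\Pi$ onto $\mathcal Z$. Since $\Gamma^\triangle$ is compact, $R/\kappa\to\Pi\Gamma^\triangle$ in norm. The nonzero eigenvalues of the limit are exactly the reciprocals of the frequencies.

By (F3), every frequency $z$ is the limit of $\kappa(1-\mu_n)$ for some eigenvalues $\mu_n$ of $T$. Then $\kappa(1-|\mu_n|)\to\operatorname{Re}z$, so $\limsup\kappa(1-\rho)\le\operatorname{Re}z$.

Conversely, choose eigenvalues with $|\mu_n|=\rho$. By Lemma A.1(2) and Theorem 1, the sequence $\kappa(1-\mu_n)$ is bounded and bounded away from zero. By (F3), each of its limit points is a frequency. This proves the first claim.

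If $P$ has full support, $\mathcal Z$ consists of the constant tuples $(c_d)$ with sum zero. For equal kernels, put $\alpha=\|1\|_{\mathcal H_1}^2$. Then (7) says that $\alpha c_d-z\sum_{d'\le d}c_{d'}$ does not depend on $d$. Equivalently,

$$\alpha(c_d-c_{d-1})=zc_d\quad(d=1,\dots,D),\qquad c_0=c_D .$$

The frequencies are $z=\alpha(1-e^{-2\pi ij/D})$ for $j=1,\dots,D-1$. Their smallest real part is $\alpha(1-\cos(2\pi/D))$. ∎

## Appendix D. Convergence Rate of Shuffled Back-fitting

### D.1 Proof of Theorem 6

Put $v_0=v$, $v_k=(I-P_{\pi_k})v_{k-1}$ and $\delta_k=\mathbb E\|P_{\pi_k}v_{k-1}\|^2$, with $\delta_0=0$. By Pythagoras,

$$\sum_{k=1}^D\delta_k=\|v\|^2-\mathbb E\|v_D\|^2 .$$

Fix $0\le k<D$. Since the norms $\|v_k\|$ decrease,

$$\tau^{-1}\|v_D\|^2\le\tau^{-1}\|v_k\|^2\le\sum_{j=1}^D\|P_{\pi_j}v_k\|^2 .$$

For $j>k$, exchangeability gives $\mathbb E\|P_{\pi_j}v_k\|^2=\delta_{k+1}$.

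For $j\le k$, let $v_k^{-j}$ be the result of the first $k$ steps with step $j$ omitted. The later steps are contractions, so

$$\|v_k-v_k^{-j}\|\le\|v_j-v_{j-1}\|=\|P_{\pi_j}v_{j-1}\| .$$

Moving $\pi_j$ to the end of $(\pi_1,\dots,\pi_k)$ does not change the law of this sequence. Hence $\mathbb E\|P_{\pi_j}v_k^{-j}\|^2=\delta_k$, and so $\mathbb E\|P_{\pi_j}v_k\|^2\le2\delta_k+2\delta_j$. Altogether,

$$\tau^{-1}\mathbb E\|v_D\|^2\le(D-k)\delta_{k+1}+2k\delta_k+2\sum_{j\le k}\delta_j .$$

Sum over $k=0,\dots,D-1$. The coefficient of $\delta_j$ is at most $(D-j+1)+2j+2(D-j)\le3D$. Therefore

$$\tau^{-1}\mathbb E\|v_D\|^2\le3\big(\|v\|^2-\mathbb E\|v_D\|^2\big),$$

which is the upper bound.

For the converse, use the energy inner product. By (5), the self-adjoint part of $(I-T_\pi)^{-1}$ is $H=(I+M)/2$ for every $\pi$. Take a real unit vector with $Mv=\tau v$, and put $h=(I-T_\pi)v$. Then

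$$\langle Hh,h\rangle=\langle v,h\rangle\le\langle Hh,h\rangle^{1/2}\langle H^{-1}v,v\rangle^{1/2}.$$

So $\langle v,h\rangle\le2/(1+\tau)$, that is, $\langle T_\pi v,v\rangle\ge(\tau-1)/(\tau+1)$.

Reversing $\pi$ replaces $T_\pi$ by its adjoint, so $\bar T=\mathbb E\,T_\pi$ is self-adjoint. Its largest eigenvalue is therefore at least $(\tau-1)/(\tau+1)$. Let $e^{(0)}$ be a corresponding eigenvector. The sweeps are independent, so $\mathbb E\,e^{(t)}=\bar T^te^{(0)}$. Jensen's inequality finishes the proof. ∎

### D.2 Proof of Corollary 7

Condition on the permutations, and define $V_t$ with the product of the shuffled sweeps in place of $T^t$. The first two claims of Lemma A.4 hold with the same proof. Lemma A.3 gives $V_1\le\kappa D^2/2$ for every order. Applying Theorem 6 to each column of the product gives

$$\mathbb E\,V_t\le\frac{\kappa D^2}2\Big(1-\frac1{3\kappa+4}\Big)^{t-1}\le\kappa D^2e^{-t/(3\kappa+4)}.$$

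The displayed bound of the corollary follows from (4) and the convexity of squared total variation distance. The comparison of rates follows from Theorem 6, the estimate $a\kappa/8\le\tau\le2\kappa$ in Proposition 3, and Theorem 1. ∎
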